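# Overturning Predictions by Self-Supervision in Case-Based Reasoning with Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract argumentation for case-based reasoning (AA-CBR) is known to violate cautious monotonicity: recording one of its predictions as a past case can change another prediction. We study what happens when this step is repeated. An agent brings cases of its choice, AA-CBR decides each of them, and every decision becomes a precedent. Can the agent overturn a given prediction? We consider coherent casebases whose cases are sets of features, and allow any set of features to be brought. We prove that the problem is NEXP-complete. If the initial cases have at most $k$ features, it is PSPACE-complete for every fixed $k\ge5$ and solvable in polynomial time for $k\le2$. Already for $k=5$, overturning a prediction may be possible yet require exponentially many decisions. All lower bounds hold for concise casebases, on which AA-CBR initially agrees with its cautiously monotonic variant.

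## 1 Introduction

*Case-based reasoning* decides new cases by comparison with past ones. In AA-CBR (Čyras, Satoh, and Toni 2016; Cocarascu et al. 2020), past cases are arguments in the sense of Dung (1995), and more specific cases attack less specific cases with the opposite outcome. The model has a legal origin, and in law each decision joins the precedents for the next. For a classifier, this amounts to *self-supervision*.

Paulino-Passos and Toni (2020) showed that AA-CBR is not *cautiously monotonic*, so that self-supervision can change its predictions. The following example is theirs.

**Example 1.** By default a defendant is acquitted ($-$). Homicide and defamation have led to convictions, $(\{hm\},+)$ and $(\{df\},+)$. Self-defence and truth have been accepted as the respective defences, $(\{hm,sd\},-)$ and $(\{df,td\},-)$. AA-CBR acquits in $N=\{hm,sd,df,td\}$, where both charges are met. Suppose that $\{hm,sd,df\}$ reaches the court first. It ends in a conviction, as the precedents dictate. Once recorded, it defeats $(\{hm,sd\},-)$, and $N$ now ends in a conviction too.

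The same authors proposed a cautiously monotonic variant, cAA-CBR, which keeps only a *concise* set of surprising cases. They later extended it to incoherent casebases and remarked on the effect of the order in which cases are judged (Paulino-Passos and Toni 2021). Both papers establish the failure by a single step of self-supervision. To our knowledge, nothing is known about how many steps a change may take, or about how to recognise the predictions that can never change.

In this paper we address both questions for AA-CBR over sets of features, with coherent casebases. Call the largest number of features in an initial case the *width* of the casebase. The cases brought later may have any size. We obtain the following complexities for deciding whether a given prediction can be overturned.

| Width | Complexity | |
|---|---|---|
| at most 2 | polynomial time | Theorem 8 |
| at most $k$, for fixed $k\ge5$ | PSPACE-complete | Theorems 9 and 11 |
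| unrestricted | NEXP-complete | Theorem 12 |

Thus, although each prediction takes polynomial time, no polynomial-time algorithm recognises the predictions that are safe from self-supervision. This needs no complexity assumption. We also give casebases of width five with a prediction that can be overturned, but only after exponentially many steps (Corollary 10).

The closest work outside argumentation that we know is the model of strategic litigation of Dutz et al. (2025). There, a higher court labels the litigator's cases by a fixed function, and a lower court learns from them by nearest neighbours or a support vector machine. In our setting the labels come from the classifier itself. Dutz et al. observe that bringing a losing case can help a litigator, and losing cases are central to our NEXP lower bound. The way our constructions merge partial assignments is modelled on term resolution for quantified Boolean formulas (Giunchiglia, Narizzano, and Tacchella 2006).

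## 2 Background

### 2.1 Abstract argumentation for case-based reasoning

Let $F$ be a finite set of *features*. A *casebase* $D$ is a set of pairs $(x,o)$ with $\varnothing\ne x\subseteq F$ and $o\in\{+,-\}$. All our casebases are *coherent*: no set occurs with both outcomes. We therefore identify a case with its set of features, and call it *positive* or *negative*. The *default argument* $(\varnothing,-)$ is treated as an additional negative case. We write $\subset$ for strict inclusion, and say that $y$ is *inside* $x$, or *lies in* $x$, if $y\subseteq x$.

A case $\alpha$ *attacks* a case $\gamma$ if their outcomes differ, $\gamma\subset\alpha$, and no case with the outcome of $\alpha$ lies strictly between them. A new case $x$ attacks every case that is not inside it. The resulting framework is acyclic, so its grounded extension has a recursive description: a case inside $x$ is *accepted for $x$* iff none of its attackers inside $x$ is. The prediction $\mathrm{out}(D,x)$ is $-$ if the default is accepted for $x$, and $+$ otherwise.

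We use two facts from Paulino-Passos and Toni (2020). First, $\mathrm{out}(D,x)$ depends only on the cases inside $x$ (*locality*). Second, if $(x,o)\in D$ then $\mathrm{out}(D,x)=o$. The latter is an instance of their theorem on nearest cases.

### 2.2 Cautious monotonicity

An inference relation is *cautiously monotonic* if $D\vdash a$ and $D\vdash b$ imply $D\cup\{a\}\vdash b$ (Makinson 1994). For AA-CBR, $D\vdash(x,o)$ means $\mathrm{out}(D,x)=o$. A case $(x,o)\in D$ is *surprising* if $\mathrm{out}(D\setminus\{(x,o)\},x)\ne o$. We call $D$ *concise* if all its cases are surprising. On a concise casebase, AA-CBR and cAA-CBR make the same predictions.

### 2.3 Complete problems

Deciding the truth of a prenex quantified Boolean formula with a CNF matrix is PSPACE-complete (Stockmeyer and Meyer 1973).

An instance of *Succinct 3SAT* is a circuit $\Gamma$ that maps each $e\in\{0,1\}^m$ to a clause $\Gamma(e)$, consisting of three pairs $(v,b)\in\{0,1\}^n\times\{0,1\}$. A function $g:\{0,1\}^n\to\{0,1\}$ satisfies the clause if $g(v)=b$ for one of its pairs. Deciding whether some $g$ satisfies all the clauses is NEXP-complete (Papadimitriou and Yannakakis 1986; for this formulation see Jahanjou, Miles, and Viola 2015, Theorem 1).

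## 3 Preparing the ground

**Definition 2.** An *agenda* for $D$ is a sequence $x_1,\dots,x_T$ of distinct nonempty subsets of $F$, none of them a case of $D$. Put $D_0=D$ and
$$D_t=D_{t-1}\cup\{(x_t,\mathrm{out}(D_{t-1},x_t))\}.$$
We say that $x_t$ is *brought*, and *decided* with this outcome, and that $D_t$ is *reachable* from $D$. The agenda *overturns* $N$ if $\mathrm{out}(D_T,N)\ne\mathrm{out}(D,N)$. The problem OVERTURN asks, given $F$, $D$ and $N$, whether some agenda overturns $N$.

The prediction for a set is fixed once that set is a case, so nothing would be gained by bringing it twice. For the same reason, $N$ can be overturned iff some agenda ends with $N$ and decides it contrary to $\mathrm{out}(D,N)$. By locality, pairwise incomparable sets brought consecutively do not affect each other's outcomes.

**Roots and challenges.** A *root* is a minimal positive case. The roots are the attackers of the default, so $\mathrm{out}(D,x)=+$ iff some root is accepted for $x$. A *challenge* of a root $\rho$ is a negative case $\gamma$ of the initial casebase that attacks $\rho$ there and has $|\gamma\setminus\rho|\le2$.

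In general an attack can disappear when a case is inserted between its endpoints. The attack of a challenge on its root cannot.

**Lemma 3.** *Let $E$ be reachable from $D$, and let $x\subseteq F$.*

1. *$E$ and $D$ have the same roots, and every challenge of a root still attacks it in $E$.*
2. *If $x$ is not a case of $E$ and the root $\rho$ is accepted for $x$, then every challenge of $\rho$ inside $x$ lies in a positive case $y\subset x$ of $E$.*
3. *A positive case $\alpha\subseteq x$ is accepted for $x$ if every negative case $\gamma$ with $\alpha\subset\gamma\subseteq x$ lies in a positive case inside $x$.*

*Proof.* 1. A set decided $+$ contains a root, so the roots never change. A set strictly between $\rho$ and one of its challenges has the form $\rho\cup\{f\}$ and is not a negative case of $D$. If it is brought, then $\rho$ has no attacker inside it, and it is decided $+$.

2. The challenge attacks $\rho$, so it is not accepted. Hence it has a positive attacker inside $x$.

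3. We show, by downward induction on size, that every positive case between $\alpha$ and $x$ is accepted. An attacker $\gamma\subseteq x$ of such a case lies in a positive case inside $x$. A minimal such case attacks $\gamma$, and it is accepted by induction. ∎

**Concise casebases.** We call a positive case of $D$ that is not a root an *answer*.

**Lemma 4.** *Suppose that every negative case of $D$ is a challenge. Suppose also that every answer $\alpha$ contains exactly one root, and contains a challenge of that root which lies in no other positive case inside $\alpha$. Then $D$ is concise.*

*Proof.* After deleting a root, no positive case is left inside it, so it is predicted $-$. After deleting a challenge of $\rho$, the root $\rho$ has no attacker inside it, so it is predicted $+$. After deleting an answer, the only root inside it has an unattacked attacker there, so it is predicted $-$. ∎

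## 4 Evaluating quantifiers by self-supervision

In this section we build the component shared by our lower bounds. Since every subset of $F$ may be brought, we must control all positive cases that can arise, including unintended ones.

**The ladder.** Let $m\ge2$, and let $z_1,\dots,z_m$ be Boolean variables with quantifiers $\mathsf Q_1,\dots,\mathsf Q_m$. Their literals serve as features, and an assignment is identified with its set of true literals. Put $Z_i=\{z_i,\neg z_i\}$, and let $F$ be the disjoint union of $Z_1,\dots,Z_m$ and a set $L$. Choose $M_1\subseteq L$ with $|M_1|\ge3$, and distinct $\kappa_2,\dots,\kappa_m\in L\setminus M_1$. For $j\ge2$ put $M_j=\{\kappa_j\}\cup Z_{j-1}$.

The *ladder* consists of the positive cases $M_1,\dots,M_m$ and, for each $j$, the negative cases

- $M_j\cup\{f\}$ for $f\in(L\cup Z_1\cup\dots\cup Z_{j-1})\setminus M_j$;
- $M_j\cup\{f\}$ for $f\in Z_j$, provided that $\mathsf Q_j=\forall$;
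- $M_j\cup Z_i$ for $i>j$.

Call a set *plain* if it contains no $M_j$ and no $Z_i$. Throughout this section, $D$ is the union of the ladder and a casebase $B$, the *base*, such that:

- **(B1)** $D$ is coherent. Its roots are the $M_j$ and the roots of $B$, and the latter are subsets of $L$.
- **(B2)** For each root $\rho$ of $B$ and each $i$, the set $\rho\cup Z_i$ is a challenge of $\rho$.
- **(B3)** The positive cases of $B$ are plain, no case of $B$ contains an $M_j$, and no case of $D$ contains $L$.

Each negative case of the ladder contains just one $M_j$. Hence the negative cases of $D$ containing $M_j$ are exactly those listed for $j$, and they are its challenges. Every root has a challenge that lies in no positive case of $D$, so
$$\mathrm{out}(D,F)=-.$$

Call a set *idle* if, for some $j$, it contains $M_j$ but no challenge of $M_j$. Such a set meets $L$ in $M_j\cap L$, so it contains no other root.

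**Definition 5.** For an assignment $\tau$ to $z_{j+1},\dots,z_m$, the set
$$C(\tau)=L\cup Z_1\cup\dots\cup Z_j\cup\tau$$
has *level* $j$. Let $S$ be a set of assignments to $z_1,\dots,z_m$. We call $C(\tau)$ an *$S$-certificate* if
$$\mathsf Q_jz_j\cdots\mathsf Q_1z_1\ \big[(z_1,\dots,z_j,\tau)\in S\big].$$

The $S$-certificates of level 0 are the sets $C(e)$ with $e\in S$. The only set of level $m$ is $F$, which is neither plain nor idle.

**Lemma 6 (Soundness).** *Let $E$ be reachable from $D$, and suppose that every positive case of $E$ is plain, idle or an $S$-certificate. Let $x$ be a set that is not a case of $E$, and let $\rho$ be a root accepted for $x$.*

1. *If $\rho$ is a root of $B$, then $x$ contains no $Z_i$ and no positive case that is an $S$-certificate.*
2. *If $\rho=M_j$, then $x$ is idle, or $x$ is an $S$-certificate containing a positive case that is an $S$-certificate.*

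*Proof.* In this proof, "certificate" means an $S$-certificate that is a positive case of $E$. Let $d$ be the largest index with $Z_d\subseteq x$, or $0$ if there is none. We make two observations.

(a) Every certificate inside $x$ has level less than $d$. Its level is clearly at most $d$. If it were $d$, adding any feature to it would complete some $Z_i$ with $i>d$. It would then equal $x$, which is not a case.

(b) Let $\gamma\subseteq x$ be a challenge of $\rho$, where $\rho=M_j$ or $\gamma=\rho\cup Z_i$. Then $\gamma$ lies in a certificate inside $x$. Indeed, the positive case given by Lemma 3(2) can be neither plain nor idle.

For 1, if $d\ge1$ then (b), applied to $\rho\cup Z_d$, gives a certificate of level at least $d$. This contradicts (a). So $d=0$, and (a) excludes all certificates.

For 2, the same argument gives $d\le j$. If $x$ is not idle, then by (b) it contains a certificate that contains $M_j$. Every such certificate has level at least $j-1$ and less than $d$. Hence $d=j$ and $x=C(\tau)$ has level $j$, and every such certificate is $C(\tau\cup\{\ell\})$ for some $\ell\in Z_j$. If $\mathsf Q_j=\exists$, this shows that $x$ is an $S$-certificate. If $\mathsf Q_j=\forall$, apply (b) to the two challenges $M_j\cup\{\ell\}$ with $\ell\in Z_j$. ∎

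**Lemma 7 (Completeness).** *Suppose that an agenda decides $C(e)$ as $+$ for every $e\in S$, and that its other members are plain. If $F$ is an $S$-certificate, then the agenda can be extended to overturn $F$.*

*Proof.* Bring the $S$-certificates of levels $1,\dots,m$, in order of level. We show by induction that each is decided $+$.

Let $x=C(\tau)$ have level $j$. All negative cases added so far are plain, so the negative cases between $M_j$ and $x$ are challenges of the form $M_j\cup\{f\}$. If $\mathsf Q_j=\exists$, some $C(\tau\cup\{\ell\})$ with $\ell\in Z_j$ is already positive, and it contains all these challenges. If $\mathsf Q_j=\forall$, both such sets are already positive, and each challenge lies in one of them. By Lemma 3(3), $M_j$ is accepted for $x$. ∎

## 5 Overturning in casebases of bounded width

**Width two.** We begin with the class to which Example 1 belongs.

**Theorem 8.** *For casebases of width at most two, OVERTURN is decidable in polynomial time.*

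*Proof.* By locality, we may discard everything that is not inside $N$. If $\mathrm{out}(D,N)=+$, take an accepted root $\rho$. No negative case contains $\rho$, since it would have two elements and be an unattacked attacker of $\rho$. Every superset of $\rho$ that is ever brought is therefore decided $+$, and $N$ cannot be overturned.

Now let $\mathrm{out}(D,N)=-$. All roots are singletons, since a root with two elements would be accepted. Call a negative case of $D$ with two elements a *defence*. Let $U$ be the least set of defences satisfying the following rule:

> A defence $\{a,b\}$ belongs to $U$ if, for some root $\{c\}$, each of $\{c,a\}$ and $\{c,b\}$ belongs to $U$ or is not a defence.

The set $U$ is computable in polynomial time. We claim that $N$ can be overturned iff there is a root $\{c\}$ such that all defences containing $c$ belong to $U$.

For necessity, we show that along any agenda, every defence lying in a positive case belongs to $U$. Initially there is no such defence. Let $x$ be decided $+$, with accepted root $\{c\}$. By Lemma 3(2) and induction, all defences $\{c,f\}\subseteq x$ belong to $U$. By the rule, so do all defences inside $x$. Taking $x=N$ gives the required root.

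For sufficiency, we add only positive cases, obtaining one above each member of $U$ in order of generation. For $\{a,b\}$ generated through $c$, let $x$ be the union of $\{a,b,c\}$ with the positive cases already obtained for those of $\{c,a\},\{c,b\}$ that are defences. Every defence $\{c,f\}\subseteq x$ lies in one of these positive cases. By Lemma 3(3), $x$ is predicted $+$, and we bring it unless it is already a case. At the end, Lemma 3(3) shows that $N$ is predicted $+$. ∎

**Width five.** A base with a single root now suffices for hardness.

**Theorem 9.** *OVERTURN is PSPACE-hard for concise casebases of width five.*

*Proof.* Take a formula $\mathsf Q_mz_m\cdots\mathsf Q_1z_1\,\psi$, where $m\ge2$ and $\psi$ has clauses $c_1,\dots,c_n$. We may assume that the tautologies $Z_1,\dots,Z_m$ are among the clauses, so that $n\ge m$. Put
$$L=\{r,s_0,s_1,u_1,\dots,u_{n+1}\},\qquad M_1=\{s_0,s_1,u_1\},\qquad \kappa_j=u_j.$$
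The base consists of:

- the root $\{r\}$;
- the challenges $\{r\}\cup Z_i$ for $i\le m$, and $\gamma_i=\{r,u_i,s_{i\bmod2}\}$ for $i\le n$;
- the answers $\gamma_i\cup\{u_{i+1},\ell\}$ for $\ell\in c_i$.

Conditions (B1)–(B3) and the hypotheses of Lemma 4 hold by inspection, and $D$ has width five. The target is $N=F$.

*Suppose that the formula is true.* Let $S$ be the set of models of $\psi$, and bring the pairwise incomparable sets $C(e)$ with $e\in S$. Inside $C(e)$, the attackers of $\{r\}$ are the $\gamma_i$. Each is attacked by an answer with $\ell\in e\cap c_i$. Answers are unattacked, since they have five elements. So $C(e)$ is decided $+$, and Lemma 7 applies.

*Suppose that an agenda ends by deciding $F$ as $+$.* Let $S$ be the set of models $e$ of $\psi$ such that $C(e)$ occurs in the agenda. Call a set *closed* if, whenever it contains $\gamma_i$, it contains $u_{i+1}$ and meets $c_i$. We show by induction along the agenda that every positive case is closed, and is plain, idle or an $S$-certificate.

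This holds in $D$. Let $x$ be decided $+$. If some $M_j$ is accepted for $x$, apply Lemma 6(2). Idle sets are closed because they omit $r$. An $S$-certificate is closed because it contains $L$ and a model of $\psi$.

Otherwise $\{r\}$ is accepted. Then $x$ contains no $Z_i$ by Lemma 6(1), and $x$ is closed by Lemma 3(2). If $M_1\not\subseteq x$, then $x$ is plain. If $M_1\subseteq x$, closedness successively gives $u_2,\dots,u_{n+1}\in x$ and shows that $x$ meets every clause. So $x=C(e)$ with $e\in S$.

It follows that $F$ is an $S$-certificate. As $S$ consists of models of $\psi$, the formula is true. ∎

**Corollary 10.** *For every $m\ge2$ there is a concise casebase of width five, with $3m+4$ features and $O(m^2)$ cases, and a prediction that can be overturned, but not by any agenda with fewer than $2^m$ members.*

*Proof.* In the preceding proof, let all quantifiers be universal and let the clauses be just $Z_1,\dots,Z_m$. The formula is true, and $F$ is an $S$-certificate only if the agenda includes all $2^m$ sets $C(e)$. ∎

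**A matching upper bound.** Despite Corollary 10, polynomial space suffices.

**Theorem 11.** *For every fixed $k$, OVERTURN is in PSPACE for casebases of width at most $k$.*

*Proof.* Let $o$ be the outcome opposite to $\bar o=\mathrm{out}(D,N)$. Call a set *low* if it is empty or lies in a case of $D$, and *high* otherwise. There are at most $2^k|D|+1$ low sets. Subsets of low sets are low, so the decisions on low sets depend only on the low members of the agenda and their order.

*Claim.* Let $E$ and $E'$ have the same low cases. Suppose that every high $o$-case of $E$ is an $o$-case of $E'$, and that $E'$ has no high $\bar o$-case. Then $\mathrm{out}(E,x)=o$ implies $\mathrm{out}(E',x)=o$.

Attacks between low cases are the same in $E$ and $E'$. We prove two statements by downward induction over the low cases $\alpha\subseteq x$.

- If $\alpha$ has outcome $o$ and is accepted in $E$, it is accepted in $E'$. Indeed, its attackers in $E'$ are all low. They are not accepted in $E$, and so not in $E'$.
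- If $\alpha$ has outcome $\bar o$ and is not accepted in $E$, it is not accepted in $E'$. Take an accepted attacker $\alpha'$ in $E$. If $\alpha'$ is low, use induction. If it is high, no low $o$-case lies between $\alpha$ and $\alpha'$. A minimal $o$-case of $E'$ that contains $\alpha$ and lies in $\alpha'$ is then high. It attacks $\alpha$ and is unattacked.

Taking $\alpha$ to be the default proves the claim.

Fix the low members $x_1,\dots,x_T$ of an agenda, and let $D^t$ be the low cases after $x_t$ is decided, with $D^0=D$. Put $W_{-1}=\varnothing$. For $0\le t\le T$, let a high set $x$ belong to $W_t$ iff
$$x\in W_{t-1}\quad\text{or}\quad \mathrm{out}\big(D^t\cup\{(y,o):y\in W_t,\ y\subset x\},\,x\big)=o.$$
Some agenda decides all of $W_T$ as $o$: before $x_1$, and after each $x_t$, bring the new members of the current $W_t$ in order of size. Conversely, consider any agenda with the same low members in the same order. By the claim, locality and induction along this agenda, each high set that it decides as $o$ while its low cases are $D^t$ belongs to $W_t$.

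It therefore suffices to enumerate the sequences $x_1,\dots,x_T$, which have polynomial length. For each, we check whether $N$ is low and decided $o$, or high and in $W_T$.

Membership of $x$ in $W_t$ is tested recursively. To evaluate the displayed prediction, compute acceptance for the low cases from the largest down. High cases are unattacked. A low $\bar o$-case $\alpha$ has a high attacker iff some $y\in W_t$ has $\alpha\subset y\subset x$ with no low $o$-case in between, and we enumerate the candidates $y$. Each recursive call decreases $t$ or $|x|$, so the space used is polynomial. ∎

## 6 Overturning in arbitrary casebases

The preceding proof shows that bringing a losing case is useful only when that case lies in an initial one. Large initial cases have exponentially many subsets, and we now use these as a memory.

**Theorem 12.** *OVERTURN is NEXP-complete. It remains NEXP-hard for concise casebases.*

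Membership is immediate: guess an agenda, which has fewer than $2^{|F|}$ members, and simulate it. For hardness we reduce from Succinct 3SAT.

The idea is as follows. Each variable $v$ has a *cell*, a set that can be decided $+$. One initial negative case $\beta$ contains all the cells. To shield a cell from $\beta$, the agent must insert a negative case between the two, and we let this insertion write a bit. The inserted case attacks the cell permanently, so the bit cannot be erased. It can be defeated only by a case showing that the bit satisfies a clause. The ladder then checks that every clause has been dealt with.

**The construction.** Let $\Gamma$ be an instance, padded so that $m,n\ge2$. By the encoding of Tseitin (1968), we obtain CNFs $\psi_0,\psi_1$ over *index* variables $z_1,\dots,z_m$, *address* variables $a_1,\dots,a_n$ and auxiliary variables, such that
$$\psi_b(e,v,\cdot)\text{ is satisfiable}\iff(v,b)\text{ occurs in }\Gamma(e).$$
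Address and auxiliary variables are called *local*. We include the clauses $Z_1,\dots,Z_m$ in each $\psi_b$. Every other clause contains a local literal, namely that of its gate.

The features are all the literals, together with $r,h,s,t_0,t_1$, a set $P=\{p_1,\dots,p_n\}$, and disjoint sets $J_0,J_1$, where $J_b$ has one feature $q_c$ for each clause $c$ of $\psi_b$. Let $L$ consist of all features except the index literals. The ladder has only universal quantifiers, the $\kappa_j$ are distinct members of $J_0$, and
$$M_1=\{h,s,t_0,t_1\}\cup P\cup\{\text{all address literals}\}.$$
Put $H=L\setminus\{h,s\}$. The base has two roots, $A=\{r,h\}$ and $R=\{r\}\cup P$, and the following further cases.

| | Challenge (negative) | Answers (positive) |
|---|---|---|
| A1 | $A\cup\{p_i\}$ | $A\cup\{p_i,s,\ell\}$, for $\ell\in\{a_i,\neg a_i\}$ |
| A2 | $A\cup\{f\}$, for $f\in\{t_0,t_1\}\cup J_0\cup J_1$ | none |
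| A3 | $A\cup\{s,\ell\}$, for non-address literals $\ell$ | none |
| A4 | $A\cup\{z,\neg z\}$, for every variable $z$ | none |
| R1 | $R\cup\{h\}$ | none |
| R2 | $R\cup\{t_b\}$ | $R\cup\{t_b\}\cup J_b$ |
| R3 | $R\cup\{s,q_c\}$ | $R\cup\{s,q_c,\ell\}$, for $\ell\in c$ |
| R4 | $R\cup\{z,\neg z\}$, for every variable $z$ | $H$, if $z$ is local |

The casebase $D$ has polynomial size and satisfies (B1)–(B3) by inspection. Each answer contains exactly one root, and no other positive case inside it contains the challenge in its row. So $D$ is concise by Lemma 4. The target is $N=F$.

For an assignment $v$ to the address variables, define the *cell* $y_v$ and its two extensions by
$$y_v=\{r,h,s\}\cup P\cup v,\qquad y_v^b=y_v\cup\{t_b\}.$$
All these sets lie in $\beta=M_1\cup\{r\}$, which is a negative case of the ladder. A set is *consistent* if it contains no complementary pair of literals. Consistent sets are plain.

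**Lemma 13.** *If $\Gamma$ is satisfiable, then $F$ can be overturned.*

*Proof.* Let $g$ satisfy $\Gamma$. For each $e$, choose a pair $(v,b)$ of $\Gamma(e)$ with $b=g(v)$, and a model $\mu_e$ of $\psi_b$ extending $e$ and $v$. Put $w_e=y_v^b\cup J_b\cup\mu_e$. The agenda has four rounds, each consisting of pairwise incomparable sets.

*Round 1: all cells $y_v$ are decided $+$.* The attackers of $A$ inside $y_v$ are the challenges A1. Each is attacked by an answer inside $y_v$, and these answers have no attackers there.

*Round 2: all $w_e$ are decided $+$.* The negative cases between $R$ and $w_e$ are R1, the challenge R2 for $b$, and the challenges R3 for the clauses of $\psi_b$. The first lies in $y_v$, and the others lie in answers inside $w_e$. Lemma 3(3) applies.

*Round 3: all $y_v^{g(v)}$ are decided $-$.* Write $b=g(v)$. The only roots inside $y_v^b$ are $A$ and $R$. Their challenges $A\cup\{t_b\}$ and $R\cup\{t_b\}$ are unattacked there, because every positive case containing $t_b$ contains $J_b$.

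*Round 4: all $C(e)$ are decided $+$.* We show that $R$ is accepted. The negative cases containing $R$ are its challenges, $\beta$, and the cases of Round 3. The last two kinds contain R1, so only the challenges attack $R$.

Each challenge R2, R3 or R4 inside $C(e)$ is attacked by one of its answers inside $C(e)$. No added case lies in between, since all added cases contain $h$. No negative case contains these answers, so they are accepted.

It remains to defeat R1. It is attacked by the cell $y_v$ chosen for $e$. The negative cases containing $y_v$ are $y_v^{g(v)}$ and the larger $\beta$, so only the former attacks $y_v$. That case is attacked by $w_e$, which is unattacked. Hence $y_v$ is accepted, and so is $R$.

Now apply Lemma 7, with $S$ the set of all assignments. ∎

**Lemma 14.** *If $F$ can be overturned, then $\Gamma$ is satisfiable.*

*Proof.* Fix an agenda that ends by deciding $F$ as $+$. Put $g(v)=b$ if $y_v^b$ is the first of $y_v^0,y_v^1$ to be decided $-$, and $g(v)=0$ if neither ever is. Let $S$ be the set of those $e$ for which $g$ satisfies $\Gamma(e)$.

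Call a set $y\supseteq R$ *closed* if

- $t_b\in y$ implies $J_b\subseteq y$, and
- $s,q_c\in y$ implies that $y$ meets $c$.

Call a set $y\supseteq A$ *pure* if

- it contains no challenge A2, A3 or A4, and
- $p_i\in y$ implies that $y$ contains $s$ and a literal of $a_i$.

A pure set containing $R$ is a cell. We prove by induction along the agenda that every positive case is of one of the following types.

- **I.** It is pure and does not contain $R$.
- **II.** It contains $R$, omits $h$, is closed and contains no $Z_i$. If it is inconsistent, it contains $H$.
- **III.** It is consistent and closed, and contains a cell that is already a positive case (possibly itself).
- **IV.** It is idle.
- **V.** It is an $S$-certificate, and contains a cell that is already a positive case.

Cases of types I–III are plain, so Lemma 6 is available at each step. In $D$, the root $A$ and its answers have type I, the root $R$ and its answers have type II, and the $M_j$ have type IV.

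Let $x$ be decided $+$ in the current casebase $E$, and let $\rho$ be an accepted root. If $\rho=M_j$, then $x$ has type IV or V by Lemma 6(2). Otherwise, by Lemma 6(1), $x$ contains no $Z_i$ and no case of type V. Below we use Lemma 3(2) repeatedly.

*Case $\rho=A$.* The positive cases between $A$ and $x$ have type I or III. They are consistent, so A4 shows that $x$ is consistent. By A1, if $p_i\in x$ then $x$ contains $s$ and a literal of $a_i$.

If $x$ contains no challenge A2 or A3, then it is pure. It then has type I, or it is a cell and acquires type III.

Otherwise, each such challenge inside $x$ lies in a case of type III inside $x$. In particular, $x$ contains a positive cell. By A2, every $t_b$ or $q_c$ in $x$ belongs to a closed subset of $x$ that contains $s$. So $x$ is closed and has type III.

*Case $\rho=R$.* The positive cases between $R$ and $x$ have type II or III. By R2 and R3, $x$ is closed. If $x$ is inconsistent, R4 gives an inconsistent positive case inside $x$. That case has type II, so $H\subseteq x$. If $h\notin x$, we conclude that $x$ has type II.

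Let $h\in x$. Then R1 has an accepted attacker. This attacker has type III, so it contains a positive cell $y_v$. By the minimality condition on attacks, it equals $y_v$. If $x$ is consistent, it has type III.

If $x$ is inconsistent, then $x\supseteq H\cup y_v=L$. Being closed, $x$ meets each clause $Z_i$. So $x=C(e)$ for some $e$, and it remains to prove that $e\in S$.

We choose an attacker $\gamma\subseteq\beta$ of $y_v$ in $E$, as follows.

- If $y_v^{g(v)}$ is a negative case of $E$, let $\gamma=y_v^{g(v)}$.
- Otherwise, by the definition of $g$, neither $y_v^0$ nor $y_v^1$ is a negative case of $E$. Let $\gamma$ be a minimal negative case with $y_v\subset\gamma\subseteq\beta$. One exists, since $\beta$ is negative.

As $y_v$ is accepted for $x$, the case $\gamma$ lies in a positive case $w\subset x$. This $w$ contains $R$ and $h$, so it has type III. Hence $\gamma$ is consistent, and therefore $\gamma\subseteq y_v\cup\{t_0,t_1\}$. Under the second alternative, this forces $\gamma=y_v\cup\{t_0,t_1\}$. Under either alternative, then, $t_{g(v)}\in w$.

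Since $w$ is closed and contains $s$, it meets every clause of $\psi_{g(v)}$. It is consistent, its address literals form $v$, and its index literals form $e$. So $(v,g(v))$ occurs in $\Gamma(e)$. Thus $e\in S$, and $x$ has type V.

This completes the induction. The positive case $F$ can only have type V. All quantifiers are universal, so $S$ contains every $e$, and $g$ satisfies $\Gamma$. ∎

Lemmas 13 and 14 complete the proof of Theorem 12.

**Cautious monotonicity by abstention.** cAA-CBR obtains cautious monotonicity by changing some predictions of AA-CBR. One could instead withhold the predictions that are at risk. Write $D\vdash_{\mathrm{safe}}(x,o)$ if $\mathrm{out}(E,x)=o$ for every $E$ reachable from $D$.

**Corollary 15.** *The relation $\vdash_{\mathrm{safe}}$ is cautiously monotonic. Deciding it is coNEXP-complete, even for concise casebases, and so is impossible in polynomial time.*

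*Proof.* If $D\vdash_{\mathrm{safe}}a$, then $D\cup\{a\}$ is reachable from $D$ (we leave $D$ unchanged if $a$ is the default). So is every casebase reachable from it, which gives cautious monotonicity. Moreover, $D\vdash_{\mathrm{safe}}(x,o)$ iff $\mathrm{out}(D,x)=o$ and $x$ cannot be overturned. The rest follows from Theorem 12 and the time hierarchy theorem. ∎

## 7 Conclusion

We have measured the consequences of the failure of cautious monotonicity in AA-CBR, for coherent casebases over sets of features. Repeated self-supervision can evaluate quantified Boolean formulas when the initial cases have five features, and can solve NEXP-complete problems when their size is unrestricted. A prediction may survive every agenda of polynomial length and still be overturned.

These results strengthen the case for cAA-CBR. Making the casebase concise once does not remove the problem, since all our hard instances are concise. Withholding exactly the vulnerable predictions is provably intractable. By contrast, cAA-CBR runs in polynomial time, and none of its predictions can be overturned.

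We leave open the complexity for widths three and four, which are covered only by the upper bound of Theorem 11. We also do not know whether overturning is decidable for rational-valued features, where infinitely many cases lie below the target.
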